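# Linear convergence in generalized Nash equilibrium seeking without a small-gain argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bianchi, Benenati and Grammatico on the linear convergence of fully-distributed primal-dual dynamics in aggregative games with equality constraints. A polarization identity shows that their Lyapunov function decreases by a multiple of the squared step that the agents actually take. This single term pays for both the discretization error and the disturbance injected into the agents' estimates, so no small-gain analysis is needed. The proof yields an explicit rate, and a step size that does not depend on the smallest singular value of the constraint matrix. The full-information and time-varying results follow in a few lines.

## I. Introduction

Generalized Nash equilibrium (GNE) problems describe selfish agents that share limited resources, as in energy markets and communication networks. Without a coordinator, each agent must estimate the global quantities it needs from the messages of its neighbors. Linear convergence is then especially valuable, because it lets the agents follow an equilibrium that moves over time.

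Bianchi, Benenati and Grammatico [1] obtained such a guarantee for strongly monotone games with full row rank equality constraints. Their main result, [1, Th. 2], concerns a fully-distributed algorithm. They first prove that the Karush–Kuhn–Tucker (KKT) operator is strongly monotone in a weighted norm, of the type used by Qu and Li [2] in optimization. With a Lipschitz bound, this makes the centralized iteration a contraction. They then bound the gains between this contraction and the consensus dynamics, and close the loop through the largest eigenvalue of a $2\times 2$ matrix. This last stage involves six auxiliary constants and is only sketched.

For other distributed GNE algorithms, linear rates were derived from a singular perturbation theorem [3], or from a $2\times2$ gain matrix combined with dual estimates [4]. Later works treat centralized saddle-point methods [5] and forward-backward iterations with inequality constraints [6]. We are not aware of a proof of [1, Th. 2] shorter than the original one.

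Closest to our technique are two analyses of different algorithms. Alghunaim and Sayed [7] obtain the decay of the multiplier error in optimization by expanding squares exactly, with no rank condition on the step size. Li, Pavel, Antsaklis and Lin [8, Eq. (4.15)] use a cross term, with weight proportional to the step size, to absorb the squared primal step in a proof of asymptotic convergence.

*Contribution:* We keep the algorithm, the error coordinates and the Lyapunov function of [1], and we replace the argument. The loop in [1] comes from bounding the step by the distance to the solution. We never need that bound.

1. We prove one inequality for an *inexact* primal-dual step, in which the squared step appears with a favorable sign (Section III).
2. We add it to the elementary consensus estimate. This proves [1, Th. 2] with explicit constants. The proof uses no Lipschitz constant of the KKT operator, no centralized convergence theorem and no gain matrix (Section IV).
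3. We deduce the tracking bounds for time-varying games (Section V).

The proofs in [1] use two conditions that are missing from its list of assumptions. We state them, and Section VI shows that neither can be dropped.

*Notation:* The symbol $\operatorname{col}$ stacks vectors, and $\mathbf 1$ is the vector of ones. For $P\succ0$, we write $\langle a,b\rangle_P=a^\top Pb$ and $\|a\|_P^2=\langle a,a\rangle_P$. Norms without subscript are Euclidean or spectral. For $s=\operatorname{col}(s_1,\dots,s_N)$ with blocks of equal size, $\bar s=\frac1N\sum_i s_i$ is the average and $\tilde s=\Pi s=s-\mathbf 1\otimes\bar s$ is the disagreement; $\Pi$ is an orthogonal projection. A superscript $+$ denotes the next iterate.

## II. Mathematical setup

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. The joint decision $x\in\mathbb R^n$ must satisfy $Ax=b$, where $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$ and $b=\sum_i b_i$. The pseudo-gradient is $F(x)=\operatorname{col}((\nabla_{x_i}J_i(x_i,x_{-i}))_i)$.

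**Assumption 1 (Convexity).** The constraints are feasible. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. □

**Assumption 2 (Strong monotonicity).** There are $\mu_F,\ell_F>0$ such that $\langle F(x)-F(x'),x-x'\rangle\ge\mu_F\|x-x'\|^2$ and $\|F(x)-F(x')\|\le\ell_F\|x-x'\|$ for all $x,x'$. □

**Assumption 3 (Full rank).** There are $\mu_A,\ell_A>0$ such that $AA^\top\succeq\mu_AI$ and $\|A\|\le\ell_A$. □

In particular, $\mu_F\le\ell_F$ and $\mu_A\le\ell_A^2$. The variational GNEs, paired with their multipliers, are the zeros of the KKT operator

$$
\mathcal A(\omega)=\operatorname{col}\big(F(x)+A^\top\lambda,\ b-Ax\big),\qquad \omega=\operatorname{col}(x,\lambda).
$$

There is exactly one zero $\omega^\star=\operatorname{col}(x^\star,\lambda^\star)$. Indeed, a variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has a unique solution [9, Th. 2.3.3]. On $\{Ax=b\}$ it reads $F(x^\star)\in\operatorname{range}A^\top$, and $A^\top$ is injective.

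### A. Aggregative games

From Section IV on, the costs have the form $J_i(x_i,\sigma(x))$, with $\sigma(x)=\frac1N\sum_i\phi_i(x_i)$. An agent holding an estimate $\boldsymbol\sigma_i$ of $\sigma(x)$ evaluates

$$
\boldsymbol F_i(x_i,\boldsymbol\sigma_i)=\nabla_1J_i(x_i,\boldsymbol\sigma_i)+\tfrac1N D\phi_i(x_i)^\top\nabla_2J_i(x_i,\boldsymbol\sigma_i).
$$

The stacked mapping $\boldsymbol F$ satisfies $\boldsymbol F(x,\mathbf 1\otimes\sigma(x))=F(x)$.

**Assumption 4 (Aggregation).**

(i) Each $\phi_i$ is continuously differentiable and $\ell_\sigma$-Lipschitz.

(ii) For some $\hat\ell\ge0$ and all $x,\boldsymbol\sigma$, we have $\|\boldsymbol F(x,\boldsymbol\sigma)-F(x)\|\le\hat\ell\,\|\boldsymbol\sigma-\mathbf 1\otimes\sigma(x)\|$. □

Part (ii) is implicit in [1]: it is contained in the Lipschitz continuity of the mapping $\mathcal B_2$, which the proof of [1, Th. 2] invokes. Without it the theorem is false (Example 1).

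## III. Linear convergence in generalized games

As in [1], [2], we use the weight

$$
P=\begin{bmatrix}I&\nu A^\top\\ \nu A&I\end{bmatrix},\qquad\text{here with}\quad 0<\nu\le\frac{\mu_F}{2\ell_F^2+4\ell_A^2}. \tag{1}
$$

Since $\nu\ell_A<1$, we have $0\prec P\prec2I$. The statements of [1] ask only for some suitable $P$; Remark 1 also covers every other value of $\nu$ admitted there.

**Lemma 1 (Inexact step).** Let Assumptions 2 and 3 hold. For any $\omega,\omega'\in\mathbb R^{n+m}$ and $\varepsilon\in\mathbb R^n$, set $e=\omega-\omega'$ and $d=\mathcal A(\omega)-\mathcal A(\omega')+\operatorname{col}(\varepsilon,0)$. Then

$$
2\langle d,e\rangle_P\ \ge\ \nu\|d\|^2+\nu\mu_A\|e\|^2-\tfrac{2}{\mu_F}\|\varepsilon\|^2. \tag{2}
$$

*Proof.* Write $e=\operatorname{col}(u,y)$ and $f=F(x)-F(x')+\varepsilon$. Then $d=\operatorname{col}(g,-Au)$ with $g=f+A^\top y$, and

$$
\langle d,e\rangle_P=\langle f,u\rangle+\nu\langle g,A^\top y\rangle-\nu\|Au\|^2. \tag{3}
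$$

Polarization gives $2\langle g,A^\top y\rangle=\|g\|^2+\|A^\top y\|^2-\|f\|^2$. Hence

$$
2\langle d,e\rangle_P=\nu\|d\|^2+\nu\|A^\top y\|^2+\Big[2\langle f,u\rangle-\nu\|f\|^2-3\nu\|Au\|^2\Big].
$$

By Assumption 2,

$$
2\langle f,u\rangle\ge\mu_F\|u\|^2-\tfrac1{\mu_F}\|\varepsilon\|^2,\qquad \|f\|^2\le2\ell_F^2\|u\|^2+2\|\varepsilon\|^2 .
$$

By (1), which also gives $2\nu\le1/\mu_F$, the bracket is therefore at least $\nu\ell_A^2\|u\|^2-\frac2{\mu_F}\|\varepsilon\|^2$. Finally, $\ell_A^2\|u\|^2+\|A^\top y\|^2\ge\mu_A\|e\|^2$. ∎

Expanding the square and using $P\prec2I$, we obtain, for every $\alpha>0$,

$$
\tfrac12\|e-\alpha d\|_P^2\le\tfrac12\|e\|_P^2-\tfrac{\alpha\nu\mu_A}{2}\|e\|^2-\alpha\big(\tfrac\nu2-\alpha\big)\|d\|^2+\tfrac{\alpha}{\mu_F}\|\varepsilon\|^2. \tag{4}
$$

This is the only estimate from this section that the main theorem needs. Its case $\varepsilon=0$ settles the centralized problem.

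**Theorem 1 (Full-decision information).** Let Assumptions 1–3 hold and $0<\alpha\le\nu/2$. The iteration $\omega^+=\omega-\alpha\mathcal A(\omega)$ satisfies

$$
\|\omega^+-\omega^\star\|_P^2\le\rho\,\|\omega-\omega^\star\|_P^2,\qquad \rho=1-\tfrac12\alpha\nu\mu_A .
$$

*Proof.* Take $\omega'=\omega^\star$ and $\varepsilon=0$ in (4), and use $\|e\|^2\ge\frac12\|e\|_P^2$. ∎

The formulation in [1, Lem. 1, Th. 1] follows too. By (2), $\mathcal A$ is strongly monotone for $\langle\cdot,\cdot\rangle_P$, with modulus $\mu_{\mathcal A}\ge\nu\mu_A/4$. It is Lipschitz in $\|\cdot\|_P$ with constant $\ell_{\mathcal A}=(\ell_F+\ell_A)\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$. Expanding $\|e-\alpha d\|_P^2$ then gives the factor $\rho=1-2\alpha\mu_{\mathcal A}+\alpha^2\ell_{\mathcal A}^2$, which is below one for $0<\alpha<2\mu_{\mathcal A}/\ell_{\mathcal A}^2$.

## IV. Partial-decision information

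The agents now communicate over a graph with weight matrix $W=[w_{ij}]$.

**Assumption 5 (Communication).** $W$ is doubly stochastic, and $\theta:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$. □

Agent $i$ holds a dual variable $z_i$ and three estimates, which track the averages of three local signals. We collect the estimates and the signals as

$$
s_i=\operatorname{col}(\boldsymbol\sigma_i,\boldsymbol r_i,\boldsymbol\lambda_i),\qquad v_i=\operatorname{col}(\phi_i(x_i),\,A_ix_i-b_i,\,z_i).
$$

**Algorithm 1 (Fully-distributed GNE seeking, from [1]).** Start from any $x_i^0,z_i^0$, with $s_i^0=v_i^0$, and repeat

$$
\begin{aligned}
x_i^+&=x_i-\alpha\big(\boldsymbol F_i(x_i,\boldsymbol\sigma_i)+A_i^\top\boldsymbol\lambda_i\big),\\
z_i^+&=z_i+\alpha N\boldsymbol r_i,\\
s_i^+&=\textstyle\sum_jw_{ij}s_j+v_i^+-v_i .
\end{aligned}
$$

The Lyapunov function of [1] is

$$
V=\tfrac12\|\xi-\omega^\star\|_P^2+\|\chi\|^2,\qquad \xi=\operatorname{col}(x,\bar{\boldsymbol\lambda}),\quad \chi=\tilde s .
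$$

**Theorem 2 (Partial-decision information).** Let Assumptions 1–5 hold, and set

$$
\kappa=\hat\ell^{\,2}+\ell_\sigma^2+\ell_A^2+N^2,\qquad \alpha_{\max}=\frac{1-\theta}{4\kappa}\min\{1,\nu,\mu_F\}.
$$

If $0<\alpha\le\alpha_{\max}$, then every iteration of Algorithm 1 satisfies

$$
V^+\le\eta V,\qquad \eta=1-\tfrac12\alpha\nu\mu_A<1 .
$$

*Proof.* Averaging the update of $s$ shows that $\bar s-\bar v$ is constant, hence zero. Thus $\bar{\boldsymbol\sigma}=\sigma(x)$, $N\bar{\boldsymbol r}=Ax-b$ and $\bar{\boldsymbol\lambda}=\bar z$. It follows that $\xi^+=\xi-\alpha d$, where

$$
d=\mathcal A(\xi)+\operatorname{col}(\varepsilon,0),\qquad \varepsilon=\boldsymbol F(x,\boldsymbol\sigma)-F(x)+\operatorname{col}\big((A_i^\top\tilde{\boldsymbol\lambda}_i)_i\big).
$$

So (4) applies with $e=\xi-\omega^\star$, and $\|\varepsilon\|^2\le(\hat\ell\|\tilde{\boldsymbol\sigma}\|+\ell_A\|\tilde{\boldsymbol\lambda}\|)^2\le\kappa\|\chi\|^2$.

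Applying $\Pi$ to the same update gives $\|\chi^+\|\le\theta\|\chi\|+\|\Pi(v^+-v)\|$, where

$$
\|\Pi(v^+-v)\|^2\le(\ell_\sigma^2+\ell_A^2)\|x^+-x\|^2+\alpha^2N^2\|\tilde{\boldsymbol r}\|^2\le\alpha^2\kappa\big(\|d\|^2+\|\chi\|^2\big).
$$

By convexity of the square, $(\theta a+c)^2\le\theta a^2+c^2/(1-\theta)$. Therefore

$$
\|\chi^+\|^2\le\theta\|\chi\|^2+\tfrac{\alpha^2\kappa}{1-\theta}\big(\|d\|^2+\|\chi\|^2\big). \tag{5}
$$

Adding (4) and (5) yields

$$
V^+\le V-\tfrac{\alpha\nu\mu_A}{2}\|e\|^2-\alpha\Big[\tfrac\nu2-\alpha-\tfrac{\alpha\kappa}{1-\theta}\Big]\|d\|^2-\Big[1-\theta-\tfrac{\alpha\kappa}{\mu_F}-\tfrac{\alpha^2\kappa}{1-\theta}\Big]\|\chi\|^2. \tag{6}
$$

The choice of $\alpha$ gives $\alpha\le\frac{\alpha\kappa}{1-\theta}\le\frac14\min\{1,\nu,\mu_F\}$. Hence the first bracket is nonnegative, and the second is at least $(1-\theta)/2$. Moreover, $\alpha\nu\mu_A\le(1-\theta)\nu^2\ell_A^2\le1-\theta$. We conclude that

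$$
V^+\le V-\tfrac{\alpha\nu\mu_A}{2}\big(\|e\|^2+\|\chi\|^2\big)\le\eta V. \qquad ∎
$$

Keeping the term $\|d\|^2$ also improves the result. Taking $u=0$ and $\varepsilon=0$ in (3) shows that $\mu_{\mathcal A}\le\nu\lambda_{\min}(AA^\top)$. The step bound $2\mu_{\mathcal A}/\ell_{\mathcal A}^2$, on which the proof in [1] relies, therefore vanishes as $A$ approaches a rank-deficient matrix. Our $\alpha_{\max}$ does not involve $\mu_A$.

**Remark 1 (All weights of [1]).** The values of $\nu$ admitted in [1] are $0<\nu<4\mu_F\mu_A/(\ell_F^2\ell_A^2+4\mu_A\ell_A^2)$. They all satisfy $\nu<4\mu_F/(\ell_F^2+4\ell_A^2)\le1/\ell_A$. On this larger range, only the constants in Theorem 2 change. Indeed, with $p=A^\top y+f/2$, identity (3) reads

$$
\langle d,e\rangle_P=\nu\|p\|^2+\Big[\langle f,u\rangle-\tfrac\nu4\|f\|^2-\nu\|Au\|^2\Big].
$$

Since $\mu_F>\nu(\ell_F^2/4+\ell_A^2)$, Young's inequality bounds the bracket below by $c_0\|u\|^2-C_0\|\varepsilon\|^2$, for some $c_0,C_0>0$. Since $g=p+f/2$ and $A^\top y=p-f/2$, the sum $\|d\|^2+\|e\|^2$ is at most a constant times $\|p\|^2+\|u\|^2+\|\varepsilon\|^2$. Thus $\langle d,e\rangle_P\ge c(\|d\|^2+\|e\|^2)-C\|\varepsilon\|^2$ for some $c,C>0$. With this in place of (2), inequality (6) becomes

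$$
V^+\le V-\alpha c\|e\|^2-\alpha\,[c-O(\alpha)]\,\|d\|^2-[1-\theta-O(\alpha)]\,\|\chi\|^2,
$$

so $V^+\le(1-\alpha c)V$ for all small $\alpha$. □

**Remark 2 (Switching graphs, redundant constraints).** The proof involves a single iteration, so $W$ may change at each step, as long as $\theta<1$ is a common bound. The rank condition can be removed by the range-space argument of [7]. For $A\ne0$, let $\mu_A$ be the smallest positive eigenvalue of $AA^\top$, and select the multiplier with $\bar{\boldsymbol\lambda}^0-\lambda^\star\in\operatorname{range}A$. Since $y^+=y+\alpha Au$, the error $y$ stays in $\operatorname{range}A$, where $\|A^\top y\|^2\ge\mu_A\|y\|^2$. This was the only use of the rank condition in the estimates. □

## V. Equilibrium tracking in time-varying games

Let the data $J_i^t,\phi_i^t,b_i^t$ depend on a time index $t$, with $A$ fixed and with the previous assumptions holding for constants independent of $t$. Denote the solution at time $t$ by $\omega_t^\star$.

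**Assumption 6 (Bounded drift).** For all $t$ and $x$:

(i) $\|\omega_t^\star-\omega_{t-1}^\star\|\le\delta$;

(ii) $\|\operatorname{col}((\phi_i^t(x_i)-\phi_i^{t-1}(x_i))_i)\|\le\delta_\phi$ and $\|\operatorname{col}((b_i^t-b_i^{t-1})_i)\|\le\delta_b$. □

Following [1], the agents run $K\ge1$ warm-started iterations on each new game. In the distributed case, the new data make $v_i$ jump, and agent $i$ first adds the same jump to $s_i$. (For $\boldsymbol r_i$ the jump is $b_i^{t-1}-b_i^t$, as in the proof of [1, Lem. 4]; the algorithm box there prints the opposite sign.) After the $K$ iterations, let $\omega^t$ be the centralized iterate, and let $V_t$ be the value of $V$ centered at $\omega_t^\star$.

**Theorem 3 (Tracking).** Under Assumption 6(i), for either choice of $\alpha$ and $\rho$ in Section III, the centralized iteration satisfies

$$
\limsup_{t\to\infty}\|\omega^t-\omega_t^\star\|_P\le\frac{\rho^{K/2}}{1-\rho^{K/2}}\,\delta\sqrt{\lambda_{\max}(P)} .
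$$

Under Assumption 6, with $\alpha$ and $\eta$ as in Theorem 2, the distributed iteration satisfies

$$
\limsup_{t\to\infty}\sqrt{V_t}\le\frac{\eta^{K/2}}{1-\eta^{K/2}}\,(\delta+\delta_\phi+\delta_b).
$$

*Proof.* The jump preserves $\bar s=\bar v$, which is the only property of the initialization used in Theorem 2. A change of game moves $e$ by at most $\delta$, and $\chi$ by at most $\delta_\phi+\delta_b$. Since $\sqrt V$ is a norm of $(e,\chi)$ dominated by the Euclidean norm,

$$
\sqrt{V_t}\le\eta^{K/2}\big(\sqrt{V_{t-1}}+\delta+\delta_\phi+\delta_b\big).
$$

Likewise, $\|\omega^t-\omega_t^\star\|_P\le\rho^{K/2}\big(\|\omega^{t-1}-\omega_{t-1}^\star\|_P+\delta\sqrt{\lambda_{\max}(P)}\big)$. Summing the geometric series proves both claims. ∎

The first bound is [1, Th. 3]. The second, with $\delta_b=N\ell_A\delta$, is [1, Th. 4]. That value of $\delta_b$ is valid whenever

$$
\textstyle\sum_i\|b_i^t-b_i^{t-1}\|\le N\|b^t-b^{t-1}\|,
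$$

because $b^t=Ax_t^\star$. This inequality is used in [1, Eq. (21)], but it can fail when the local increments cancel. Example 2 shows that some bound on them has to be assumed.

## VI. Examples

In both examples, $N=2$, all local variables are scalar, and $W=\frac12\mathbf 1\mathbf 1^\top$.

**Example 1 (Assumption 4(ii) cannot be dropped).** Let $\phi_1(x_1)=x_1$, $\phi_2=0$, $A=[0\ \ 1]$, $b_1=b_2=0$, and

$$
J_1(x_1,\sigma)=\tfrac12x_1^2+x_1\big(\sigma-\tfrac12x_1\big)^3,\qquad J_2(x_2,\sigma)=\tfrac12x_2^2 .
$$

Then $F(x)=x$, and Assumptions 1–3, 4(i) and 5 hold. With $h=\boldsymbol\sigma_1-x_1/2$, we have $\boldsymbol F_1=x_1+h^3$, and Algorithm 1 gives

$$
h^+=-\tfrac\alpha2(x_1+h^3),\qquad x_1^+=x_1+2h^+,\qquad h^0=\tfrac12x_1^0 .
$$

If $|x_1|\le4|h|$ and $h^2\ge4+4/\alpha$, then $|h^+|\ge2|h|$ and $|x_1^+|\le4|h^+|$, so both conditions persist. For every $\alpha>0$, the iterates therefore diverge when $|x_1^0|$ is large. □

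**Example 2 (The bound $\delta_b$ cannot be dropped).** Take a fixed game with $b=0$ that satisfies Assumptions 1–5, and split $b$ as $b_1^t=-b_2^t=t^2$. Then $\delta=0$, and the $\phi_i$ do not vary. For $K=1$,

$$
\tilde{\boldsymbol\lambda}^t-2\alpha\,\tilde{\boldsymbol r}^{t-1}=-2\alpha(2t-1)\operatorname{col}(1,-1),
$$

so $V_t$ is unbounded for every $\alpha>0$. □

## VII. Conclusion

In the weighted norm (1), an inexact primal-dual step dissipates a multiple of its own squared length. The same step is what disturbs the agents' estimates, so linear convergence of the fully-distributed algorithm follows from the sum of two inequalities. Like the proof in [1], ours uses a non-diagonal weight and does not cover projections onto local constraint sets.

## References

[1] M. Bianchi, E. Benenati and S. Grammatico, "Linear convergence in time-varying generalized Nash equilibrium problems," *IEEE Conference on Decision and Control*, 2023. Numbering refers to arXiv:2304.09593.

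[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, 2019; arXiv:1803.01825.

[3] G. Carnevale, F. Fabiani, F. Fele, K. Margellos and G. Notarstefano, "Tracking-based distributed equilibrium seeking for aggregative games," arXiv:2210.14547.

[4] M. Meng and X. Li, "Linear last-iterate convergence for continuous games with coupled inequality constraints," arXiv:2207.13924.

[5] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros and F. Dörfler, "Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach," *AISTATS*, 2025; arXiv:2410.14592.

[6] B. Franci and M. Bianchi, "Linear convergence in (stochastic) generalized Nash equilibrium problems with coupling inequality constraints," *IEEE Control Systems Letters*, vol. 10, pp. 1357–1362, 2026.

[7] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," *Automatica*, 2020; arXiv:1904.01196.

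[8] W. Li, L. Pavel, P. J. Antsaklis and H. Lin, "On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking," arXiv:2611.34757, 2026.

[9] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
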